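# A Uniformly Fast Generator for M-Concave Distributions in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** M-concave distributions are a multivariate version of the discrete log-concave distributions. We prove that the Gibbs sampler which redraws two coordinates given their sum has a relaxation time bounded by a polynomial in the dimension $d$ alone, for every M-concave distribution. Started in a mode, it reaches accuracy $\varepsilon$ after $\mathrm{poly}(d)\log^2(1/\varepsilon)$ steps. From this we obtain an exact generator that needs only a mode and the probabilities up to a constant factor. After a short set-up, its expected number of evaluations and real arithmetic operations is bounded by one polynomial in $d$ for the whole class. The degrees of the polynomials are large, so the results are of a theoretical nature.

**AMS Subject Classification:** 65C10, 60J10, 68W20.

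**Key Words:** Random vector generation, log-concave distributions, M-concavity, Gibbs sampler, exact simulation.

## 1. Introduction

Let $p$ be a distribution on the points of $\mathbb Z^d$, $d\ge2$, with a fixed coordinate sum. We call $p$ *M-concave* if $\log p$ is M-concave in the sense of [13]: for all $x,y$ in the support and every $i$ with $x_i>y_i$ there is a $j$ with $x_j<y_j$ and

$$p(x-e_i+e_j)\,p(y+e_i-e_j)\ \ge\ p(x)\,p(y).\tag{1}$$

For $d=2$ these are the discrete log-concave distributions. For larger $d$ the class contains the multinomial and the multivariate hypergeometric distribution, and every vector of independent log-concave variables conditioned on its sum. It also contains the uniform distribution on the bases of a matroid and on the lattice points of an integral polymatroid base polytope.

Devroye [8] and Hörmann [11] gave black-box generators for the univariate case. They are exact, and their expected time has one bound for all distributions with known mode. We ask whether this is possible in dimension $d$ with a bound polynomial in $d$. Concavity of $\log p$ alone is not enough, since every function on $\{0,1\}^d$ has a concave extension. For M-concave distributions, the methods in the literature have costs that grow with the range of the coordinates or with its logarithm (see Section 4).

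We show that the dependence on the distribution can be confined to the set-up. If $m$ is a known mode, the set-up takes $O(d^2\log\log(16/p(m)))$ evaluations. After it, each exact sample takes an expected time polynomial in $d$ (Theorem 4). As in [8] and [11], an evaluation of $p$, a uniform random number and a real operation (including exp, log and floor) each take unit time.

The generator is built on a Gibbs sampler whose steps are univariate log-concave draws. We bound its spectral gap (Theorem 1) and its mixing time from a mode (Theorem 2) independently of the distribution. Theorem 3 shows that (1) is the natural condition for such bounds.

## 2. The Method

A *root* is a vector $e_i-e_j$ with $i\ne j$, and a *line* is a set $x+\mathbb Zb$ with a root $b$. By (1), $p$ is log-concave on every line. One step of the *pair sampler* $P$ chooses $\{i,j\}$ uniformly and redraws the current point from $p$ conditioned on its line in direction $e_i-e_j$.

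The distribution may be very wide in some directions and occupy only two or three lattice layers in others. We describe these scales by a tree. We then add normal noise adapted to the tree and show that the resulting density is almost log-concave. Given the noisy point, the wide directions are almost independent, and the remaining ones have a range polynomial in $d$.

All constants $c,C>0$, and those in $O(\cdot)$, are absolute. We translate the mode to $0$ and call $D(x)=\log(p(0)/p(x))\ge0$ the *depth* of $x$. We write $K_a$ for the convex hull of $\{D\le a\}$, and $x(S)=\sum_{i\in S}x_i$.

Condition (1) is clearly preserved by restriction to a box and by multiplication with a log-concave function of one coordinate. We also use four known facts.

**(A)** $D$ is integrally convex ([13], Theorem 6.42). Hence for every convex combination $z=\sum\lambda_rx^r$ of support points there is a lattice point $x$ with $\|x-z\|_\infty<1$ and $D(x)\le\sum\lambda_rD(x^r)$. In particular, the lattice points of $K_a$ have depth at most $a$.

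**(B)** If $q$ is a convolution of finitely supported M-concave functions on $\mathbb N^d$, then $\sum q(x)w^x/x!$ is a Lorentzian polynomial ([4], Theorem 3.14 and Corollary 3.8). In particular, each matrix $(q(z+e_i+e_j))_{i,j}$ has at most one positive eigenvalue.

**(C)** If $\pi$ is a distribution on $\mathbb N^d$ and $\sum\pi(x)w^x$ is Lorentzian, then
$$\operatorname{Var}_\pi\varphi\le\sum_z\min_c\sum_i(z_i+1)\,\pi(z+e_i)\,(\varphi(z+e_i)-c)^2 .$$
This is the spectral gap bound for the down-up walk ([1], Theorem 1.1), applied to the polarization ([4], Proposition 3.1 and Theorem 2.30).

**(D)** A log-concave probability density on a convex body of diameter $\Lambda$ satisfies $\operatorname{Var}h\le C\Lambda^2\,E|\nabla h|^2$ (see [3]).

We begin with two consequences of (1). Suppose that two support points differ in coordinate $l$. An *exchange at $l$* moves each of them one unit towards the other, both in $l$ and in a partner coordinate where their difference has the opposite sign. By (1), the partner can be chosen so that the sum of the two depths does not increase.

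**Lemma 1:** Let $x,y$ be support points and $\emptyset\ne S\subsetneq\{1,\dots,d\}$. There are $i\in S$, $j\notin S$ and an integer $r\ge0$ with
$$y(S)-x(S)\le2d^2r+d,\qquad D(x+r(e_i-e_j))\le D(y)+3D(x).$$

**Proof:** Put $U=y(S)-x(S)$. If $U\le d$ take $r=0$. Otherwise, as long as the difference of the two points on $S$ exceeds $d$, exchange at a coordinate of $S$ where it is at least 2. Their Euclidean distance decreases, so the process stops. It takes $x$ to a point $x'$ with $x'\le x$ outside $S$ and $x'(S)-x(S)\ge(U-d)/2$.

Choose $j\notin S$ with $x_j-x'_j$ maximal. Starting from the pair $(x,x')$, exchange $\lceil(x_j-x'_j)/2\rceil$ times at $j$. All partners lie in $S$. This takes $x$ to a point $x''$ such that $x''-x$ is negative only at $j$ and positive only in $S$.

Choose $i$ with $x''_i-x_i$ maximal. Starting from $(x,x'')$, exchange $r=\lceil(x''_i-x_i)/2\rceil$ times at $i$. The partner is always $j$, and $r\ge(U-d)/(8|S|(d-|S|))\ge(U-d)/(2d^2)$. As $D\ge0$, each of the three stages adds at most $D(x)$ to the bound on the depth. □

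**Lemma 2:** Let $x$ be a support point and $b$ a root. If $x+hb$ has $\ell_1$-distance at most $\sigma$ from $K_a$, and $h\ge8(\sigma+d)$, then $D(x+b)\le D(x)+2a/h$.

**Proof:** Let $b=e_i-e_j$. For support points $x,y$ put $u=y-x$ and $\rho=\sum_{l\ne i,j}|u_l|$. We show that

$$D(x+b)+D(y-b)\le D(x)+D(y)\tag{2}$$

holds in two cases.

The first case is $u=2b+e_\alpha-e_\beta$ with $\alpha\ne j$, $\beta\ne i$, $\alpha\ne\beta$. If $\alpha=i$ exchange at $j$, and if $\beta=j$ exchange at $i$; the partner is forced and (2) follows. Otherwise exchange at $i$. If the partner is $j$ we are done. If it is $\beta$, the new difference is $e_\alpha+e_\beta-2e_j$. A further exchange at $\beta$ then has partner $j$ and gives (2).

The second case is $\min(u_i,-u_j)\ge2\rho+1$. We use induction on $\rho$; for $\rho=0$ the claim is (1). For $\rho>0$, an exchange at some $l\ne i,j$ gives a support point $y'=y-e_\alpha+e_\beta$ with $u_\alpha>0>u_\beta$ and smaller $\rho$. The induction hypothesis applies to $(x,y')$ and then to $(x,y'-b)$. So $z=y'-2b$ is a support point and
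$$D(x+b)-D(x)\le D(z+b)-D(z)\le D(y)-D(y-b),$$
where the last inequality is the first case for $(z,y)$.

Now (A) gives a lattice point $y$ with $D(y)\le a$ and $\|y-x-hb\|_1\le h/8$. The second case applies successively to $(x,y-rb)$ for $0\le r<\lceil h/2\rceil$. Adding these inequalities gives $\lceil h/2\rceil(D(x+b)-D(x))\le a$. □

Next we construct the tree. Let $w_{ij}$ be the smallest $w\in\{1,2,4,\dots\}$ for which both points $\pm w(e_i-e_j)$ have depth greater than 1. Fix a threshold $\tau$ with $2\le\tau\le d^{75}$. Take a spanning forest of maximal weight in the graph of all pairs with $w_{ij}\ge\tau$, and call its edges *long*. Choose a representative in each component, and join one representative to all the others by *short* edges.

The resulting tree has $n=d-1$ edges $\{i_k,j_k\}$. Put $b_k=e_{i_k}-e_{j_k}$. Put $L_k=w_{i_kj_k}$ for long edges and $L_k=\tau$ for short ones. Long edges are oriented so that $D(L_kb_k/2)\le1$.

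The $b_k$ form a basis of the lattice $\{x\in\mathbb Z^d:\sum x_i=0\}$. We have $x=\sum\theta_k(x)b_k$ with $\theta_k(x)=x(S_k)$, where $S_k$ is the side of $i_k$ when edge $k$ is removed. By convexity, $K_1$ contains the box
$$B=\Big\{\sum_{k\text{ long}}\theta_kb_k:\ 0\le\theta_k\le L_k/(2d)\Big\}.$$

**Lemma 3:** (a) $|\theta_k(x)|\le3d^2L_k\max(1,D(x))$ for all $k$ and $x$.

(b) The numbers $p(0)\prod L_k$, $p(B)$ and $E_pe^{D/2}$ lie between $e^{-Cd\log d}$ and $e^{Cd\log d}$.

**Proof:** Every pair $\{i,j\}$ separated by $S_k$ has $w_{ij}\le L_k$. This is clear if $w_{ij}<\tau$, and otherwise it follows from the maximality of the forest. Convexity on lines gives $r\le w_{ij}\max(1,D(r(e_i-e_j)))$. So (a) follows from Lemma 1 for the points $0$ and $x$, applied to $S_k$ and to its complement.

By (a),

$$e^{-D(x)/2}\le H(x):=e^{1/2}\prod_k\exp\Big(-\frac{|\theta_k(x)|}{6d^3L_k}\Big).\tag{3}$$

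Thus $1\le E_pe^{D/2}\le p(0)\sum H\le e^{O(d\log d)}p(0)\prod L_k$. Counting the lattice points of $B$ gives $1\ge p(B)\ge e^{-1}(2d\tau)^{-d}p(0)\prod L_k$. Together these prove (b). □

For a finite measure $\mu$ put
$$V_\mu(\varphi)=\min_c\sum_x\mu(x)(\varphi(x)-c)^2,\qquad \mathcal E_\mu(\varphi)=\sum_{\text{lines }\ell}V_{\mu|\ell}(\varphi),$$
where $\mu|\ell$ is the unnormalized restriction. Both are homogeneous, monotone and superadditive in $\mu$. The Dirichlet form of $P$ is $\mathcal E_p/\binom d2$.

**Lemma 4:** If $\mu$ is M-concave and each coordinate varies by at most $R\ge1$ on its support, then $V_\mu\le11dR^2\,\mathcal E_\mu$.

**Proof:** We may take $R$ integral. Let $N=dR^2$ and translate the support into $[N,N+R]^d$. By (B), fact (C) applies to $\pi(x)\propto\mu(x)/x!$, and the factors $z_i+1$ are at most $N+R$. For positive weights $a_i$,
$$\min_c\sum_i a_i(\varphi_i-c)^2\le\sum_{i<j}\frac{a_ia_j}{a_i+a_j}(\varphi_i-\varphi_j)^2 .$$
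Each term on the right is the value of $V$ for two neighbours on a line. The neighbouring pairs of a line form two families of disjoint pairs, so $V_\pi\le2(N+R)\mathcal E_\pi$.

As $\sum x_i$ is constant, $x!$ is proportional to $\prod_i\prod_{r=1}^{x_i-N}(1+r/N)$, which lies in $[1,e]$. Hence $V_\mu\le2e(N+R)\mathcal E_\mu$. □

The next lemma is the main step.

**Lemma 5:** If $p$ is M-concave with finite support and $1/4\le p(A)\le1/2$, then $\mathcal E_p(1_A)\ge c\,d^{-191}$.

**Proof:** Appending constant coordinates does not change $\mathcal E_p$, so we may assume that $d$ is large. All terms $o(1)$ refer to $d\to\infty$ and are uniform in $p$. Put
$$\tau=d^{75},\qquad s_k=L_k/d^8\ \ge\ s:=d^{67},\qquad \Lambda=d^{13},\qquad K=K_{d^2}.$$
Let $\xi(x)=(\theta_k(x)/s_k)_k\in\mathbb R^n$. Let $X$ have distribution $p$, and let $Y$ be $\xi(X)$ plus an independent standard normal vector, whose density we call $g$. Put $\mu_y(x)=p(x)g(y-\xi(x))$. Then $Y$ has density $F(y)=\sum_x\mu_y(x)\le1$. We write $E_y$ for expectation given $Y=y$.

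By Lemma 3, $p(K)=1-o(1)$, $|\xi|\le3d^{12.5}$ on $K$, and $E_p|\xi|^3\le\Lambda^3$. Conditioning on $Y=y$ reweights $p$ by a decreasing function of $|\xi-y|$. Therefore

$$E_y|\xi-y|^3\le E_p|\xi-y|^3\le8\Lambda^3\qquad(|y|\le\Lambda).\tag{4}$$

*Step 1: $F$ is almost log-concave.* Fix $y$ with $|y|\le\Lambda/2$. The lattice function $x\mapsto F(y+\xi(x))$ is the convolution of $p$ with $n$ log-concave functions supported on the lines $\mathbb Zb_k$. Put $v_i=\xi(e_i-e_1)$, so that $|v_i|\le\sqrt d/s$. By (B), after truncation, translation and passage to the limit, the matrix $(F(y+v_i+v_j))$ has at most one positive eigenvalue.

As in [2], we pass to logarithms. The entries are positive, so they equal $\alpha_i\alpha_j(1-N_{ij})$ with $\alpha_i>0$, $N$ positive semidefinite and $N_{ii}<1$. Let $U=-\log F$. Expanding $-\log(1-N_{ij})$ and using the Schur product theorem gives
$$\sum_{i,j}c_ic_jU(y+v_i+v_j)\ge0\qquad\text{whenever }\sum c_i=0 .$$
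Take $(c_i)=\sum a_ks_kb_k$. The left side becomes $\sum_{k,l}a_ka_lU_{kl}$, where $U_{kl}$ is an average of $\partial_k\partial_lU$ over points within distance $2\sqrt d/s$ of $y$.

The third derivatives of $\log F$ are third central moments of $\xi$ under $E_y$. By (4), those in unit directions are at most $64\Lambda^3$ in absolute value. Hence
$$\nabla^2U(y)\succeq-128\,d^{3/2}\Lambda^3s^{-1}I=-128\,d^{-1/2}\Lambda^{-2}I .$$
So $G(y)=F(y)\exp(-64d^{-1/2}|y|^2/\Lambda^2)$ is log-concave on the ball of radius $\Lambda/2$, and there $G=(1-o(1))F$.

*Step 2: a convex set of typical points.* Let $\Gamma=[-d,d]^n$ and $\Omega_0=\xi(K)+\Gamma$. This set lies in that ball, and $\Pr(Y\in\Omega_0)=1-o(1)$. Let $B'\subset B$ be given by $L_k/(6d)\le\theta_k\le L_k/(3d)$ for long $k$.

By Lemma 3, $p(B')\ge e^{-O(d\log d)}$. The volume of $\xi(B')+\Gamma$ is at most $d^{8n}$, so this set contains a point $y_0$ with $G(y_0)\ge e^{-O(d\log d)}$. Put $\delta=d^{-2}$ and $\Omega=(1-\delta)\Omega_0+\delta y_0\subset\Omega_0$. Log-concavity and $G\le1$ give
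$$\Pr(Y\in\Omega)\ge\int_\Omega G\ge(1-\delta)^nG(y_0)^\delta\int_{\Omega_0}G=1-o(1).$$

*Step 3: $p$ is flat in the long directions.* For $y\in\Omega$ let $\Gamma_y$ be the set of lattice points with $\xi(x)\in y+\Gamma$. We have $y\in\xi(z)+\Gamma$ for some $z\in(1-\delta)K+\delta B'$. The point $z$ stays in $K$ if each long coordinate $\theta_k$ is changed by at most $\delta L_k/(6d)=d^5s_k/6$.

Let $x\in\Gamma_y$ be a support point, let $k$ be long and put $h=d^5s_k/7$. We have $|\theta_l(x)-\theta_l(z)|\le2ds_l$ for all $l$. So $K$ contains the point with the long coordinates of $x\pm hb_k$ and the short coordinates of $z$. Its $\ell_1$-distance from $x\pm hb_k$ is at most $4d^2s$. Lemma 2 gives
$$D(x\pm b_k)\le D(x)+14/(d^3s_k).$$
Consequently all points of $\Gamma_y$ with the same short coordinates as $x$ are support points, and their depths differ by at most $28/d\le1$.

*Step 4: the conditional distribution.* For $y\in\Omega$ let $\nu_y=\mu_y|\Gamma_y$. Fix reference values of the long coordinates within $\Gamma_y$. Define $\tilde\nu$ like $\nu_y$, but with $p$ evaluated at these reference values. By Step 3, $\tilde\nu$ and $\nu_y$ agree within a factor $e$. Moreover $\tilde\nu$ is a product measure, with one factor for each long coordinate and one for the block of short coordinates.

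On a slice with fixed long coordinates only the $x_i$ of the representatives vary. Each short $\theta_k$ is, up to sign and a constant, one of these $x_i$. So on each slice $\tilde\nu$ is M-concave or zero, and each coordinate varies by at most $2d^2s$. The Efron–Stein inequality for the product, followed by Lemma 4 on the slices, gives $V_{\tilde\nu}\le(1+44d^{139})\mathcal E_{\tilde\nu}$. Therefore $V_{\nu_y}\le Cd^{139}\mathcal E_{\nu_y}$.

*Step 5: conclusion.* Let $f(y)=\Pr(X\in A\mid Y=y)$. Then $Ff(1-f)=V_{\mu_y}(1_A)$, which is at most $V_{\nu_y}(1_A)$ plus the mass of $\mu_y$ outside $\Gamma_y$. As $\int\mu_y\,dy=p$, superadditivity and the normal tail bound give

$$\int_\Omega Ff(1-f)\le Cd^{139}\,\mathcal E_p(1_A)+2de^{-d^2/2}.\tag{5}$$

The gradient of $f$ is the covariance of $1_A$ and $\xi$ under $E_y$. By (4), $|\nabla f|^2\le4\Lambda^2f(1-f)$ on $\Omega$. Step 2, and (D) for $G$ on $\Omega$, now give
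$$\tfrac3{16}-o(1)\le\min_cE\big[(1_A(X)-c)^2;Y\in\Omega\big]=\min_c\int_\Omega F\big(f(1-f)+(f-c)^2\big)\le C\Lambda^4\int_\Omega Ff(1-f).$$
Since $\Lambda^4=d^{52}$, this and (5) prove the lemma. □

To pass to sets of small probability we observe $X$ through noise until the set has become likely. This is a localization argument in the sense of [6].

**Theorem 1:** For every M-concave distribution on $\mathbb Z^d$ the pair sampler has spectral gap $\gamma\ge c\,d^{-386}$.

**Proof:** First let the support be finite, and translate it into $[0,R]^d$. Let $p(A)\le1/2$ and let $X$ have distribution $p$. Running cyclically through the coordinates $i$, we observe conditionally independent coins with success probabilities $(1+X_i/R)/3$.

Each observation multiplies the posterior $p_t$ by an affine function of one coordinate with values in $[1/3,2/3]$. So $p_t$ is M-concave and $p_{t+1}(A)\le2p_t(A)$. Let $\sigma$ be the first time with $p_\sigma(A)\ge1/4$. Then $p_\sigma(A)\le1/2$.

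The infinite sequence of coins determines $X$, so $p_t(A)\to1_A(X)$ almost surely and $\Pr(\sigma<\infty)\ge p(A)$. As $p\ge E[p_\sigma;\sigma<\infty]$, superadditivity and Lemma 5 give $\mathcal E_p(1_A)\ge c\,d^{-191}p(A)$. Thus $P$ has conductance $\Phi\ge c\,d^{-193}$, and Cheeger's inequality $\gamma\ge\Phi^2/2$ (see [18]) proves the claim.

For infinite support, apply the resulting inequality between $V$ and $\mathcal E$ to the restrictions of $p$ to growing boxes. □

As $P$ is an average of orthogonal projections, it has no negative spectrum. An initial distribution bounded by $Mp$ is therefore within total variation distance $\sqrt Me^{-\gamma t}$ of $p$ after $t$ steps. For a start in a single point, $M$ still depends on the distribution. The next theorem removes this dependence.

**Theorem 2:** Let $p$ be M-concave, let $x_0$ be a support point, and let $\lambda=\log(1/\varepsilon)\ge1$. After $Cd^{392}\lambda(\lambda+D(x_0))$ steps from $x_0$, the pair sampler is within total variation distance $\varepsilon$ of $p$.

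**Proof:** We use the tree with $\tau=2$. For a line with minimal depth $D_*$, let its width $\omega$ be the number of its points of depth at most $D_*+1$. By convexity, at most $3u\omega$ of its points have depth at most $D_*+u$, for $u\ge1$. Hence

$$c\,e^{-D(x)}/\omega\le p(x\mid\text{line})\le e/\omega,\qquad E\big[e^{(D-D_*)/2}\mid\text{line}\big]\le C.\tag{6}$$

Put $N=\lceil C_1d^3\lambda\rceil$, $a=3D(x_0)+C_2N$ and $\eta=\varepsilon/(300aN)$, with large constants $C_1,C_2$. Let $X_t$ be the chain. Let $\beta_t$ be the root used in step $t$, and $J_t$ the number of points of $K_a$ on the line used. We call a path of length $2N$ *good* if it has four properties:

1. $D(X_t)\le(a-1)/3$ for all $t$.
2. $X_t\pm\lfloor\eta J_t\rfloor\beta_t\in K_a$ for all $t\ge1$.
3. For each long $k$, the indices $i_k$ and $j_k$ are connected by pairs used at times $t\le N$ with $J_t\ge L_k/(8d^2)$.
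4. Every pair is used at some time in $(N,2N]$.

By (6), $Ee^{D(X_t)/2}\le C^te^{D(x_0)/2}$, so property 1 fails with probability at most $\varepsilon/8$. In one step, the probability that $X_t\in K_a$ but property 2 fails is at most $2\eta J_te/\omega\le6e\eta a$. These probabilities add up to at most $\varepsilon/8$.

For property 3, let $S$ be the current component of $i_k$ and suppose $j_k\notin S$. One of the points $y=0$ and $y=L_kb_k/2$ has $|y(S)-X_t(S)|\ge L_k/4$. As long as property 1 holds, Lemma 1 gives a pair separated by $S$ whose line through $X_t$ contains at least $L_k/(8d^2)$ points of $K_a$. So $S$ grows with probability at least $2/d^2$ in each step, and it can grow at most $d$ times. Binomial tail bounds for properties 3 and 4 now show that the path is good with probability at least $1-\varepsilon/2$.

A good path moves into the interior. Let $K^+$ be the set of points within $\ell_1$-distance 2 of $K_a$, and let $Z(x)=\{v:x\pm v\in K^+\}$. This set is convex and symmetric. Property 2 gives $\eta J_t\beta_t\in Z(X_t)$, and hence $X_t+\eta(X_t-X_{t-1})\in K^+$. By convexity, $Z(X_t)\supset(\eta/2)Z(X_{t-1})$. With property 3 we obtain, for long $k$ and $N\le t\le2N$,
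$$\delta L_kb_k\in Z(X_t),\qquad\text{where }\delta=(\eta/2)^{2N}/(8d^3).$$

Let $\Theta$ be the set of lattice vectors $\sum_{k\text{ long}}\theta_kb_k$ with $|\theta_k|\le\delta^2L_k$. Then $|\Theta|\ge(\delta^2/2)^d\prod L_k$. For $v\in\Theta$ we have $X_t+v\pm(\delta L_k/2)b_k\in K^+$. If $\theta_k$ can be nonzero, then $\delta L_k/2\ge1/(2\delta)\ge8(d+2)$. Applying Lemma 2 one unit step at a time gives
$$D(X_t+v)\le a+4ad\delta\le2a\qquad(v\in\Theta,\ N\le t\le2N).$$

Consider a line through $X_t$ of width $\omega$, and its translate by $v\in\Theta$, of width $\omega'$. The translate has $\omega'$ points in $K_{2a+1}$. Taking midpoints with $X_t-v$ shows that the original line has at least $\omega'/4$ such points. So $\omega'=O(a)\,\omega$.

Now fix $v=\sum\theta_kb_k\in\Theta$. We modify a good path by adding $\theta_kb_k$ to all its points from the first use of the pair $\{i_k,j_k\}$ after time $N$ onwards. The result is a path with the same sequence of pairs that ends in $X_{2N}+v$, and the map is injective. By (6) and the last two paragraphs, the new path has at least $e^{-O(aN)}$ times the probability of the old one.

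Put $\nu(y)=\Pr(\text{good},X_{2N}=y)$. We have shown that $\nu(y)\le e^{O(aN)}\Pr(X_{2N}=y+v)$. Summing over $v$ gives $\nu(y)\le e^{O(aN)}/|\Theta|$. On the support of $\nu$, Lemma 3 gives $p(y)\ge e^{-a-O(d\log d)}/\prod L_k$. Hence $\nu\le Mp$ with
$$\log M=O(aN+d\log(1/\delta))=O(aN)=O\big(d^6\lambda(\lambda+D(x_0))\big).$$
By Theorem 1, a further $O(\gamma^{-1}(\log M+\lambda))$ steps bring the normalized measure $\nu$ within $\varepsilon/2$ of $p$. □

**Remark:** For a uniform M-concave distribution $D=0$, so the bound holds for every starting point. It carries over to the continuous pair sampler for the uniform distribution on an integral base polytope. Indeed, the ends of a chord depend continuously on the point, so the rescaled chains on the dilates of the polytope converge weakly to the continuous chain. The uniform distributions converge as well, and total variation distance is lower semicontinuous under weak convergence.

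The class (1) is closed under $p\mapsto(p(x)e^{u\cdot x})^\beta$ for $\beta>0$. Among log-concave distributions with finite support, it is the largest class with this closure property on which the gap is bounded away from zero.

**Theorem 3:** Let $p$ have finite support and constant coordinate sum, and let it be the restriction to $\mathbb Z^d$ of a log-concave function. Suppose that the spectral gap of the pair sampler is bounded away from zero over all distributions proportional to $(p(x)e^{u\cdot x})^\beta$ with $u\in\mathbb R^d$ and $\beta\ge1$. Then $p$ is M-concave.

**Proof:** Suppose not. By [13], Theorem 6.30, there is a $u$ for which the set $A$ of maximizers of $p(x)e^{u\cdot x}$ is not the set of lattice points of an integral base polytope. By log-concavity, $A$ contains all lattice points of its convex hull. Base polytopes are exactly the polytopes with all edges parallel to roots (see [9]), so this hull has an edge that is not parallel to a root.

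After a small change of $u$, the maximizers are the lattice points of that edge. No line contains two of them. As $\beta\to\infty$, the indicator of one of them has a variance with a positive limit, while its Dirichlet form tends to zero. □

## 3. The Algorithm

It remains to remove the error $\varepsilon$ and to bound the cost of a step. We use the tree with $\tau=2$, put $K=K_{d^2}$, and append zero coordinates if $d$ is below a suitable absolute constant. Two further moves are needed.

The first move takes care of the tails. Let $T$ consist of the lattice points of $B$ and the support points outside $K$. The move $R_1$ redraws a point of $T$ from $p(\cdot\mid T)$ and leaves other points fixed. By (3), $e^{-D}\le1_B+e^{-d^2/2}H$ on $T$. The second part of this envelope is a product of two-sided geometric functions and has less mass than the first. As $e^{-D}\ge1/e$ on $B$, rejection needs at most $2e$ iterations on average.

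For the second move put $h_k=\lceil e^{-d^2}L_k\rceil$, and call $k$ *wide* if $h_k>1$. Divide the lattice into boxes on which all $\lfloor\theta_k/h_k\rfloor$ are constant. A box with lowest corner $z$ is *regular* if $K$ contains $z$ and all $z\pm d^4h_kb_k$ with $k$ wide. This can be tested with $O(d)$ evaluations. The move $R_2$ redraws a point of a regular box $A$ from $p(\cdot\mid A)$ and leaves other points fixed.

For $x$ in a regular box $A$ the points $z\pm d^3(x-z)$ lie in $K$, so (A) gives $|D(x)-D(z)|\le1/d$. Thus $R_2$ can be done by rejection from the uniform distribution on $A$. By Lemma 3, $p(A)\ge4\varepsilon_0$ for a number $\varepsilon_0=e^{-Cd^3}$.

Most of the mass lies in regular boxes. The box of $x\in K$ is regular if $x\pm2d^4h_kb_k\in K$ for all wide $k$. On each line in direction $b_k$, at most $4d^4h_k\le8d^4e^{-d^2}L_k$ points of $K$ violate this. At most $\prod_{l\ne k}(7d^4L_l)$ such lines meet $K$. So by Lemma 3 the irregular boxes have probability $o(1)$.

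Let $Q=R_2R_1P^tR_1R_2$. This kernel is reversible with respect to $p$. After its first two moves the point either has depth at most $d^2$ or has been drawn from $p(\cdot\mid T)\le e^{O(d\log d)}p$. By Theorems 1 and 2 we can choose $t=O(d^{398})$ so that $Q(y,\cdot)$ is within $\varepsilon_0$ of $p$ for *every* support point $y$. In particular,

$$\tfrac34\le Q(y,A)/p(A)\le\tfrac54\qquad\text{for all regular boxes }A.\tag{7}$$

**Algorithm MLC:**

1: [*Set-up*]

1.0 Translate the mode to 0. Find each $w_{ij}$ by doubling and bisection on its exponent.

1.1 Compute the tree, the $L_k$ and the $h_k$. Set $r\leftarrow d^4$.

2: [*Vector generation*]

2.0 Generate $Y_0$ from $p(\cdot\mid T)$.

2.1 For $j=1,\dots,r$ generate $Y_j$ from $Q(Y_{j-1},\cdot)$, using step 3 for each step of $P$.

2.2 [*Quick acceptance*] For each $j\le r$ with $Y_{j-1}$ in a regular box $A_j$, toss a coin with success probability $1/3$. If one of them succeeds, return $Y_r$.

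2.3 [*Full test*] For each such $j$, toss a coin with success probability $\frac{3p(A_j)}{4Q(Y_j,A_j)}-\frac12$. If one of them succeeds, return $Y_r$. Otherwise go to step 2.0.

3: [*Subroutine: a draw from the line $x+\mathbb Zb$*]

3.0 Set $a\leftarrow D(x)+1$. Among the $k$ with $\theta_k(b)\ne0$ take one with smallest $L_k$. Let $g$ be the smallest power of two above $6d^2aL_k$.

3.1 [*Find the scale*] While $g\ge2$ and both points $x\pm(g/2)b$ have depth greater than $a$, set $g\leftarrow g/2$.

3.2 [*Find the height*] Set $g'\leftarrow\max(1,\lfloor g/(2a)\rfloor)$. Let $D^\circ$ be the minimum of $D(x+ub)$ over the multiples $u$ of $g'$ in $(-g,g)$.

3.3 [*Uniform center and geometric tails, as in* [11]] Generate $u$ with probabilities proportional to $e^{-D(x+ub)}$ by rejection from $e^{1-D^\circ}\min(1,e^{1-|u|/g})$. Return $x+ub$.

The coins of step 2.3 are constructed in the following proof. Steps 2.2 and 2.3 detect a regeneration after the event, as in [14]. The device of making an expensive exact test sufficiently rare is also used in [10].

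**Theorem 4:** Let $p$ be M-concave on $\mathbb Z^d$ with known mode $m$, and let $p$ be computable up to a constant factor. The set-up of Algorithm MLC takes $O(d^2\log\log(16/p(m)))$ evaluations. Each call of step 2 returns an independent vector with distribution exactly $p$. It uses an expected number of $O(d^{405})$ evaluations, uniform random numbers and real operations.

**Proof:** At least $w_{ij}/2$ points have probability at least $p(m)/e$. So $w_{ij}\le2e/p(m)$, which gives the bound for the set-up.

*Exactness.* Imagine that both coins are tossed for every $j$ with $Y_{j-1}$ in a regular box, and call $j$ marked if one of them succeeds. Given the path, this has probability $p(A_j)/(2Q(Y_j,A_j))$. For $x$ in a regular box $A$, the distribution $Q(x,\cdot)$ depends only on $A$, so reversibility gives $p(A)Q(x,y)=p(y)Q(y,A)$. The probability of moving from $x$ to $y$ with a mark is therefore $p(y)/2$.

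Given that the first mark is at $j$, the vector $Y_j$ thus has distribution $p$. So has $Y_r$, because $Q$ preserves $p$. The algorithm returns $Y_r$ exactly when there is a mark.

*Cost of step 3.* Let $I(x)$ be the set of points on the line with depth at most $a$. By Lemma 3, both points $x\pm gb$ have depth greater than $a$ at the start of step 3.1, and this remains true. At its end either $g=1$ or $I(x)$ has length at least $g/2$.

Shrinking $I(x)$ by the factor $1/a$ towards a point of minimal depth $D_*$ shows that $g'$ consecutive points of $I(x)$ have depth at most $D_*+1$. So $D^\circ\le D_*+1$. For $|u|\ge g$, convexity gives $D(x+ub)\ge D(x)+|u|/g\ge D^\circ+|u|/g$. The envelope of step 3.3 is therefore valid, and its rejection constant is $O(g/g')=O(a)$. The expected number of evaluations in step 3 is $O(\log d+\kappa(x))$, where
$$\kappa(x)=D(x)+\log^+(L_k/|I(x)|).$$

On one line at most $z$ points have $|I(x)|\le z$, because all of them lie in the set $I$ of the deepest one. For $u\ge1$, each line in direction $b$ that meets $\{D\le u\}$ contains a point with $\theta_k=0$ and $|\theta_l|\le6d^2uL_l$ for all $l$. Here we use Lemma 3 and the choice of $k$. Hence
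$$\Pr\nolimits_p(\kappa>2u)\le\Pr\nolimits_p(D>u)+p(0)\,e^{-u}L_k\prod_{l\ne k}(13d^2uL_l)\le e^{-u/2+O(d\log d)} .$$

The distribution of $Y_0$, and so that of every later point, is at most $e^{O(d\log d)}p$. Thus $E\kappa^2=O(d^2\log^2d)$ throughout. There are $O(d^{402})$ calls of step 3 in step 2.1, with $O(d)$ operations per evaluation. So steps 2.0 to 2.2 have expected cost $O(d^{405})$.

*Cost of step 2.3.* We get a coin with probability $Q(Y_j,A_j)$ by running $Q$ from $Y_j$. We get a coin with probability $p(A_j)$ by drawing from $p$ with the envelope $H$, which takes $e^{O(d\log d)}$ iterations on average. Choose one of these two coins at random and toss it, and repeat until the first success. This takes $e^{O(d^3)}$ trials on average. By (7), the success comes from the second coin with probability
$$w=\frac{p(A_j)}{p(A_j)+Q(Y_j,A_j)}\in\Big[\frac49,\frac47\Big].$$

The probability required in step 2.3 is $\psi(w)=3w/(4-4w)-1/2$. This function is analytic with values in $(0,1)$ on a neighbourhood of that interval. By [15] (Theorem 2 and Proposition 21), a $\psi(w)$-coin can then be made from $w$-coins with a uniformly bounded expected number of tosses.

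Given the path, the expected cost of step 2.3 is thus at most $e^{O(d^3)}\sum_j(1+q(Y_j))$, where $q(y)$ is the expected cost of running $Q$ from $y$. By the bound on $E\kappa^2$, this expression has second moment $e^{O(d^3)}$.

For $j\ge2$, whatever happened earlier, the probability that $Y_{j-1}$ lies in a regular box and its coin in step 2.2 succeeds is at least $1/4$. So step 2.3 is reached with probability at most $(3/4)^{d^4-1}$. By the Cauchy–Schwarz inequality it contributes $o(1)$ to the expected cost. The expected number of passes through step 2 is $1+o(1)$. □

## 4. Comparison of algorithms

For $d=2$ the generators of [8] and [11] are much simpler and faster than MLC. They use normalized probabilities and have a set-up of bounded cost. For unnormalized probabilities on $N$ points, a deterministic set-up needs of the order of $\log\log N$ evaluations to find an envelope with bounded rejection constant [7]. The set-up of MLC has this order of growth.

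The closest earlier work on the pair sampler is that of Kijima and Matsui [12]. For independent log-concave variables conditioned on their sum $N$, they prove a mixing time $O(d^2\log(N/\varepsilon))$ and give an exact generator. Their dependence on $d$ is far better than ours. Theorems 1, 2 and 4 need no product form and contain no $N$ outside the set-up. Stanley and Windisch [19] give conditions under which heat-bath walks on lattice points are expanders in fixed dimension. Theorem 1 gives such a statement for all weights satisfying (1), with polynomial dependence on the dimension.

The results of [1] and [4] cover M-concave weights divided by $x!$, in a time polynomial in the coordinate sum. Chen and Liu [5] approximate the total weight of a product of two M-concave functions. They encode each coordinate by a subset of labelled elements, so their cost grows with the range. For unit weights, [16] counts the common integer bases of two polymatroids approximately, and [17] samples contingency tables exactly, both in time polynomial in the binary length of the input.

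These last three results concern intersections, which we do not treat, and [16] and [17] count bit operations. For a single M-concave function, our results allow arbitrary weights and infinite support, and the expected number of operations per exact sample does not depend on the size of the numbers.

The general method of [10] turns a rapidly mixing chain into an exact generator at the price of a factor $\log(|\Omega|/p_{\min})$, where $\Omega$ is the state space. This factor is unbounded on our class even for $d=2$. The moves $R_1$ and $R_2$, together with Theorem 2, serve to avoid it.

## 5. Conclusions

An exact, universal and uniformly fast generator exists for M-concave distributions with known mode in every dimension, and its expected time is polynomial in the dimension. Its main part consists of draws from univariate discrete log-concave distributions.

We have not tried to optimize the exponents, and MLC with the proven number of steps is not a practical algorithm. The plain pair sampler is easy to implement. Theorem 2 shows that, started in a mode, it needs a number of steps that stays bounded when the parameters of the distribution grow. The true order of its spectral gap in $d$ remains open.
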